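# THE PRICE OF CERTIFIED CALIBRATION TRANSFER FROM AN IMPERFECT JUDGMENT STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration of an LLM-as-a-judge (LaaJ) can be moved to a new domain by matching a low-cardinality judgment state $Z$. The resulting coverage bound contains an unknown representation gap, so it does not tell the user whether the transfer succeeded. We determine what it costs to guarantee target coverage with no assumption on that gap, no target human-scores and no density-ratio estimation. We assume covariate shift, a known bound $B$ on the within-state density ratio, and free unlabeled inputs. The budget is $N$ conditionally independent source human-scores, at most $r$ per input. If the state is within $\sigma$ of being sufficient, the minimax inflation of the coverage level, at confidence $1-e^{-L}$ and up to constants depending on the nominal level, is

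$$
1\wedge\left[\sqrt{\frac{BL}{N}}+\min_{2\le j\le r,\ j\text{ even}}B^{1/j}\left(\sigma+\sqrt{\frac jr}\Big(\frac{rL}{N}\Big)^{1/(2j)}\right)\right].
$$

One procedure attains this rate without knowing $\sigma$. The lower bound uses continuous scores and covers every adaptive annotation scheme and every form of prediction set. For fixed $r$, we also find the sharp rate when insufficiency is measured by its moments.

## 1 INTRODUCTION

LaaJ pipelines are calibrated on human-scored data and then applied to new models, topics and policies. Weighted conformal inference (WCI) corrects for such shifts (Tibshirani et al., 2019), but it needs a density ratio that is hard to estimate on text.

RoWCI (Anonymous, 2027) instead reweights a discrete judgment state $Z$. Apart from statistical error, it loses at most $\varepsilon_{\rm src}$ in coverage, where $\varepsilon_{\rm src}$ measures how much the input still says about the human-score once $Z$ is known. This quantity is defined on the source alone, and RoWCI screens states with a source-only dependence diagnostic. It remains unclear whether source data can *certify* a transfer. A certified procedure must cover when the state is poor, and should be nearly as narrow as target calibration when the state is good.

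The answer depends on how many people score each input. With one score per input, disagreement among annotators cannot be separated from hidden differences among inputs, and a shift can exploit those differences. Repeated scores reveal their moments. We propose Replicated-Score Calibration (ReSCal), which compares repeated scores of two source inputs in the same state.

Our contribution is the minimax price of certified transfer under covariate shift with within-state ratio at most $B$ and conditionally independent annotators. The rate is sharp jointly in the budget, the number of annotators per input, the shift, the confidence and the imperfection of the state. Its main feature is a hierarchy for imperfect states. Even with an unlimited budget, $2k$ or $2k+1$ annotators per input certify a gap of order $\varepsilon_{\rm src}B^{1/(2k)}$, and in the worst case nothing smaller. For small $\varepsilon_{\rm src}$, order $\log B$ annotators per input are therefore necessary and sufficient to certify the RoWCI bound up to a constant.

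## 2 Related work

With known weights bounded by $B$, calibration from $N$ labels has worst-case error of order $\sqrt{B/N}$ (Park et al., 2022; Isaev et al., 2026; Pournaderi, 2026a). With unknown weights, doubly robust methods give asymptotic guarantees (Qiu et al., 2023; Yang et al., 2024). Pournaderi (2026b) studies compressed covariates, writes the resulting gap as a within-state covariance, and shows that threshold rules based on compressed data cannot avoid it. Barber et al. (2021) show that, with one label per input, covering every large subpopulation is essentially as costly as shrinking the marginal error level. Our lower bound for $r=1$ is a version of their result.

The closest work uses repeated labels. Lee et al. (2023) control the uncentered second moment of conditional miscoverage. Johnson et al. (2024) use paired labels to bound the squared error of a predicted probability, and our second-order statistic adapts their idea. Higher moments are used by Tian et al. (2017) and Ahdritz et al. (2025), and Duchi et al. (2023) consider replicates for worst-case subpopulation loss. These papers do not give the optimal cost of a transfer guarantee.

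Our proofs also draw on the literature on biased coins. The sequential test follows Chandrasekaran & Karp (2014). Jamieson et al. (2016) analyze the detection of two-point mixtures, and Lee & Valiant (2021) decompose adaptive experiments coin by coin. We also use moment-matching priors (Cai & Low, 2011) and Levin's allocation of work across scales (Goldreich, 2017). Unlike in two-point detection, our tests must accept every state with small heterogeneity, and this requirement produces the hierarchy.

## 3 Problem Setup

Let $X$ be an input in a standard Borel space $\mathcal X$, let $Y\in[0,1]$ be its human-score, and let $Z=z(X)$ be a fixed finite-valued state. The error of a fixed scorer $s_Z$ with values in $[0,1]$ is $E=|s_Z(Z)-Y|$. Write $w(X)$ and $w(Z)$ for the target-to-source density ratios. A source-target pair $(\mathbf P_0,\mathbf P_1)$ is *admissible* if

$$
\mathbf P_0(Y\mid X)=\mathbf P_1(Y\mid X),\qquad \mathbf P_1^X\ll\mathbf P_0^X,\qquad v(X):=\frac{w(X)}{w(Z)}\le B. \tag{1}
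$$

Thus only the nuisance part of the shift is restricted. The insufficiency of the state is

$$
d(x):=\mathrm{TV}\big(\mathbf P_0(Y\mid X=x),\mathbf P_0(Y\mid Z=z(x))\big),\qquad \varepsilon_{\rm src}:=\operatorname*{ess\,sup}_{x\sim\mathbf P_0^X}d(x).
$$

A *procedure* draws an almost surely finite number of unlabeled inputs from either domain. It may request at most $r$ human-scores for each source draw and at most $N$ in total. Given the inputs, these scores are independent draws from $\mathbf P_0(Y\mid X)$. All choices may be adaptive and randomized. The output is a measurable family of sets $\widehat{\mathcal I}(x)\subseteq[0,1]$, with

$$
\mathrm{Cov}:=\mathbf P_1\big(Y\in\widehat{\mathcal I}(X)\big),\qquad \mathrm{Size}:=\mathbb E_{\mathbf P_1}|\widehat{\mathcal I}(X)|,
$$

both computed with the data held fixed.

The procedure is *valid* if, for every admissible pair, $\mathrm{Cov}\ge1-\alpha$ with probability at least $1-\delta$. Let $q$ be the target quantile function of $E$. The procedure is *$\epsilon$-efficient* on a class $\mathcal P$ if, for every pair in $\mathcal P$, with probability at least $1-\delta$,

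$$
\mathrm{Size}\le2q(1-\alpha+\epsilon).
$$

The right side is the width of the symmetric interval that unlimited target human-scores would give at level $1-\alpha+\epsilon$.

The *price* $\epsilon^*(\mathcal P)$ is the infimum of the $\epsilon\in(0,\alpha)$ for which a valid, $\epsilon$-efficient procedure exists, and is $\alpha$ if there is none. We take the worst case over $(\mathcal X,z,s_Z)$. Validity is required on all admissible pairs, including those outside $\mathcal P$.

Throughout, $\alpha\in(0,\frac12]$, $\delta\in(0,\frac1{10}]$, $B\ge2$ and $L:=\log(1/\delta)$. We write $J_r$ for the even integers in $[2,r]$ and set $\min\emptyset=\infty$. Constants are absolute unless subscripts indicate otherwise.

## 4 ReSCal: Replicated-Score Calibration

We first give a computable certificate, then show that it is optimal for each fixed $r$, and finally let $r$ vary. All proofs are in Appendix A.

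### 4.1 Certify the Transfer with Matched Pairs

Draw a target input and record its state. Then draw two independent source inputs $X,X'$ in that state by rejection sampling. We call $(X,X')$ a *matched pair*. Each member follows the matched source law

$$
\mathbf M:=\sum_z\mathbf P_1(Z=z)\,\mathbf P_0(\cdot\mid Z=z),\qquad \frac{d\mathbf P_1}{d\mathbf M}=v.
$$

Let $p_t(x):=\mathbf P_0(E>t\mid X=x)$ and $\Delta_t:=p_t(X)-p_t(X')$. Since $\mathbb E[v(X)\mid Z]=1$,

$$
\mathbf P_1(E>t)-\mathbf M(E>t)=\mathbb E[v(X)\Delta_t]. \tag{2}
$$

All norms are taken under matched sampling. We have $|\Delta_t|\le d(X)+d(X')$, so $\|\Delta_t\|_j\le2\|d\|_j$.

Take $n=\lfloor N/(2r)\rfloor$ matched pairs and score each member $r$ times. With $E_l,E_l'$ the resulting errors, put

$$
D_l(t):=\mathbf 1\{E_l>t\}-\mathbf 1\{E'_l>t\}.
$$

Let $\hat p(t)$ and $\hat m_j(t)$ be the averages over pairs of $\mathbf 1\{E_1>t\}$ and $D_1(t)\cdots D_j(t)$. With $\eta:=\sqrt{(L+r+2)/(2n)}$, define

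$$
\widehat U(t):=\hat p(t)+\eta+\min_{j\in J_r}\big[B\,(\hat m_j(t)+2^j\eta)_+\big]^{1/j}.
$$

**Proposition 1 (Computable transfer certificate).** *Let $r\ge2$ and $n\ge1$. Assume (1), with the bound on $v$ weakened to $\mathbb E_{\mathbf P_1}v\le B$. The scorer may be any fixed $[0,1]$-valued function of $X$. With probability at least $1-\delta$, for all $t$,*

$$
0\le\widehat U(t)-\mathbf P_1(E>t)\le2\eta+\min_{j\in J_r}B^{1/j}\big(2\|\Delta_t\|_j+3\eta^{1/j}\big).
$$

Let $\hat t$ be the smallest $t\in[0,1]$ with $\widehat U(t)\le\alpha$, and set $\hat t=1$ if there is none or if $n=0$. The interval of radius $\hat t$ around the score, intersected with $[0,1]$, is valid for every state. A poor state only widens it.

**Corollary 1 (Two scores are necessary and sufficient).** *Fix a scorer and consider all covariate shifts with $w(X)\le B$. For $r=2$ there are procedures, valid on this class for every $N$, such that for each pair in the class and each $\epsilon\in(0,\alpha)$,*

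$$
\mathbb P\big(\mathrm{Size}\le2q(1-\alpha+\epsilon)\big)\to1\quad\text{as }N\to\infty.
$$

*For $r=1$, $\mathcal X=[0,1)$ and the scorer $\frac12$, no such procedures exist.*

The positive part refines the state as $N$ grows. It needs no smoothness of the weights or of the human-score law.

### 4.2 The Price of a Fixed Annotator Panel

A few unusual inputs can make $\varepsilon_{\rm src}$ large even when the state is usually adequate. The next result therefore allows any distribution of insufficiency.

**Theorem 1 (Price for every insufficiency profile).** *Fix $r\ge2$. Let $T$ be any $[0,1]$-valued random variable, and let $\mathcal P_T$ consist of the admissible pairs with $\|d\|_j\le\|T\|_j$ for all $j\in J_r$. Then*

$$
\epsilon^*(\mathcal P_T)\asymp_{\alpha,r}1\wedge\min_{j\in J_r}B^{1/j}\Big(\|T\|_j+(L/N)^{1/(2j)}\Big).
$$

*The upper bound is attained by the cutoff $\hat t$ of Section 4.1, which does not use $T$.*

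Theorem 1 describes a trade-off in the moment order. A higher moment takes a higher root of the shift. It is also more sensitive to rare failures of the state and harder to estimate.

### 4.3 The Price for All Panel Sizes

When $r$ is large, scoring every input $r$ times wastes the budget. Algorithm 1 gives the full ReSCal procedure. It proposes cutoffs at dyadic levels of inflation and audits each one. Large differences within a state are sought by a sequential test that quickly drops most pairs. Small differences are sought by a moment test. The smallest cutoff that passes is returned. Define

$$
\rho(\sigma):=b_0+\min_{j\in J_r}\big(B^{1/j}\sigma+b_j\big),\qquad b_0:=\sqrt{\frac{BL}N},\qquad b_j:=B^{1/j}\sqrt{\frac jr}\Big(\frac{rL}N\Big)^{1/(2j)}.
$$

**Theorem 2 (Minimax price of certified transfer).** *Let $N,r\ge1$.*

*(i) ReSCal is valid. There is an absolute constant $C$ such that, for every admissible pair with $C\rho(\varepsilon_{\rm src})<\alpha$, with probability at least $1-\delta$,*

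$$
\mathrm{Size}\le2q\big(1-\alpha+C\rho(\varepsilon_{\rm src})\big).
$$

*(ii) For $\sigma\in[0,1]$, let $\mathcal P_\sigma$ consist of the admissible pairs with $\varepsilon_{\rm src}\le\sigma$. Then*

$$
\epsilon^*(\mathcal P_\sigma)\asymp_\alpha1\wedge\rho(\sigma).
$$

The constants do not depend on $r$, on the number of states, or on the shift in state frequencies. The last two affect only the number of unlabeled draws. ReSCal is not told $\sigma$, while the lower bound also applies to procedures that are. Hence ignorance of the quality of the state costs only a constant factor.

**Corollary 2 (Annotator hierarchy).** *For $r=1$, the price $\epsilon^*(\mathcal P_\sigma)$ is at least a constant $c_\alpha>0$ for every $N$, even if $\sigma=0$. For $r\ge2$,*

$$
\lim_{N\to\infty}\epsilon^*(\mathcal P_\sigma)\asymp_\alpha1\wedge\sigma B^{1/(2\lfloor r/2\rfloor)}.
$$

Corollary 2 shows that scoring more inputs cannot replace having more annotators per input.

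## 5 Comparison with Baselines

The comparisons in this section are theoretical.

**Comparison with worst-case calibration.** Knowing only $B$, one can calibrate on $\mathbf M$ at error level $\alpha/B$ (Park et al., 2022). Combined with Cauchy–Schwarz, the second-moment guarantee of Lee et al. (2023) permits the level $\alpha/\sqrt B$. Neither level approaches $\alpha$ as the state or the budget improves. The inflation paid by ReSCal vanishes as both improve.

**Comparison with exact weights.** The term $b_0$ remains when $\sigma=0$. In the worst case, certifying a perfect state thus takes as many scores, in order, as WCI with exact raw weights bounded by $B$. Conversely, suppose $N\ge BL$ and $r\ge C(N/(BL))\log B$. Taking $j\asymp\log B$ gives $\rho(\sigma)\asymp\sigma+\sqrt{BL/N}$. Up to the term $\sigma$, replication then replaces knowledge of the weights.

**Comparison with source-only diagnostics.** The case $r=1$ includes every diagnostic computed from singly scored inputs. Such a diagnostic may expose a poor state. Without further assumptions, it cannot certify a good one.

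## 6 Conclusion

Repeated source scores turn state-based transfer into a finite-sample guarantee, and Theorems 1 and 2 give its price up to constants. The bound $B$ must be supplied, and the rates become trivial when $B$ is comparable to $N$. Annotators must be independent given the input, and unlabeled draws are not charged. The upper bounds hold for Likert scores as well, while the lower bounds use continuous scores.

---

**Algorithm 1** ReSCal

**Input:** $z,s_Z,B,N,r,\alpha,\delta$. The absolute constants $C_1$ and $A$ are fixed in Appendix A.2.

1. Call a power of two $\epsilon<\alpha$ a *level* if $\epsilon\ge Ab_0$ and $\epsilon\ge Ab_j$ for some $j\in J_r$. Let $j(\epsilon)$ be the largest such $j$.
2. For each level, set $u(\epsilon)=(b_0/\epsilon)^2+(C_1b_{j(\epsilon)}^2/\epsilon^2)^{j(\epsilon)}$.
3. For each level, run the routine of Lemma 2 with parameters $(\epsilon,j(\epsilon),\delta u(\epsilon))$.
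4. Let $\hat t$ be the smallest cutoff returned, or $1$ if there is no level.

**Return** $\widehat{\mathcal I}(X)=[s_Z(Z)-\hat t,\ s_Z(Z)+\hat t]\cap[0,1]$.

---

## A Details of Theoretical Results

Besides textbook inequalities, we use three published results.

- **DKW** (Massart, 1990). An empirical CDF from $n$ i.i.d. points has uniform error above $\eta$ with probability at most $2e^{-2n\eta^2}$.
- **Testing bound** (Bretagnolle & Huber, 1979). The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.
- **Truncated moment theorem** (Schmüdgen, 2017, Chapter 10). Let $\Phi$ be a linear functional on polynomials of degree at most $2k$. Suppose $\Phi(g^2)\ge0$ whenever $\deg g\le k$, and $\Phi((a^2-y^2)g^2)\ge0$ whenever $\deg g\le k-1$. Then $\Phi$ is integration against a nonnegative measure on $[-a,a]$.

### A.1 The Moment Certificate

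*Proof of Proposition 1.* Given a pair, the $D_l(t)$ are independent with mean $\Delta_t$, so $\mathbb E\hat m_j(t)=\mathbb E\Delta_t^j$. The product $D_1(t)\cdots D_j(t)$ expands into $2^j$ signed indicators that a minimum of $j$ errors exceeds $t$. Including $\hat p$, at most $2^{r+1}$ empirical survival functions occur. By DKW, with probability at least $1-\delta$, all of them have uniform error at most $\eta$. On this event,

$$
0\le\hat p(t)+\eta-\mathbf M(E>t)\le2\eta,\qquad 0\le\hat m_j(t)+2^j\eta-\|\Delta_t\|_j^j\le2^{j+1}\eta.
$$

Jensen's inequality gives $\mathbb E_{\mathbf M}v^{j/(j-1)}=\mathbb E_{\mathbf P_1}v^{1/(j-1)}\le B^{1/(j-1)}$. By (2) and Hölder's inequality,

$$
|\mathbf P_1(E>t)-\mathbf M(E>t)|\le B^{1/j}\|\Delta_t\|_j.
$$

Both claims follow, using $(\|\Delta_t\|_j^j+2^{j+1}\eta)^{1/j}\le\|\Delta_t\|_j+3\eta^{1/j}$. □

*Proof of Theorem 1, upper bound.* At $t=q(1-\alpha+\epsilon)$ we have $\mathbf P_1(E>t)\le\alpha-\epsilon$. On the event of Proposition 1, $\hat t\le t$ as soon as

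$$
\epsilon\ge2\eta+\min_{j\in J_r}B^{1/j}\big(4\|T\|_j+3\eta^{1/j}\big).
$$

If $n\ge1$ and $\eta\le1$, the claim follows from $\eta\le\eta^{1/j}$ and $\eta\le C_r\sqrt{L/N}$. Otherwise $N\le C_rL$, and the claim follows from $\epsilon^*\le\alpha$. □

### A.2 The Upper Bound for All Panel Sizes

In this subsection, coins have i.i.d. biases $\Delta\in[-1,1]$. The flips $\xi_l\in\{\pm1\}$ of a coin are independent with mean $\Delta$.

**Lemma 1 (Tolerant test at one scale).** *Let $\theta,f\in(0,1]$ and $j\in J_r$. There is a test that uses at most $r$ flips per coin and at most*

$$
C\left[\frac1{f\theta^2}+\frac r{f^2}\Big(\frac{Cj}{r\theta^2}\Big)^j\right]
$$

*flips in total, with the following properties. If $|\Delta|\le\theta f^{1/j}/24$ almost surely, it accepts with probability at least $2/3$. If $\mathbb P(\Delta>\theta)\ge f$, it rejects with probability at least $2/3$.*

*Proof.* Call the two hypotheses the null and the alternative, and put $x=r\theta^2$.

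**Case 1: $x>100\log(e/f)$.** Take $m=\lceil4/f\rceil$ coins, and let $S_l$ be the sum of a coin's first $l$ flips. Discard the coin once $S_l\le\theta l/2-1/\theta$. Reject if some coin survives $r$ flips.

By Hoeffding's lemma, $\exp(-\theta(S_l-\Delta l)-\theta^2l/2)$ is a supermartingale. If $\Delta>\theta$, it is at least $e$ when the coin is discarded. Such a coin therefore survives with probability at least $1-1/e\ge1/2$. Under the alternative, the test accepts with probability at most $(1-f/2)^m\le e^{-2}$.

Under the null, a Chernoff bound with parameter $\theta/2$ shows that a coin survives $l$ flips with probability at most $e^{1/2-\theta^2l/10}$. The rejection probability is then at most $(5/f)e^{1/2}(f/e)^{10}<1/6$. Summing over $l$, the expected number of flips is at most $100/(f\theta^2)$. We also stop and reject if the count would exceed $600/(f\theta^2)$. This adds at most $1/6$ to the null error.

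**Case 2: $x\le100\log(e/f)$.** Put $\kappa=\sqrt{j/r}$ and $h=(\theta/4)^j$. Flip each of

$$
m=\big\lceil200\big(f^{-1}+f^{-2}(10^4j/x)^j\big)\big\rceil
$$

coins $r$ times. Since $\log y\ge-1/y$, we have $(10^4j/x)^j\ge e^{-x/10^4}\ge f/e$. Hence $rm$ satisfies the stated bound.

For each coin compute $G=e_j(\xi_1,\dots,\xi_r)/\binom rj$, where $e_j$ is the elementary symmetric polynomial. Reject if the average of $G$ is at least $fh/4$.

Two independent uniform $j$-subsets of $\{1,\dots,r\}$ share exactly $k$ elements with probability at most $\binom jk(j/r)^k$. Therefore

$$
\mathbb E[G\mid\Delta]=\Delta^j,\qquad \mathbb E[G^2\mid\Delta]\le(\Delta^2+\kappa^2)^j. \tag{3}
$$

Under the null, $\mathbb EG\le fh/8$ and $\mathbb EG^2\le(fh/8)^2+(2\kappa^2)^j$. Note that $(25\kappa)^{2j}/h^2=(10^4j/x)^j$. By Chebyshev's inequality, the rejection probability is at most

$$
\frac1m+\frac{64(2\kappa^2)^j}{mf^2h^2}\le\frac{65}{200}.
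$$

Under the alternative, $G$ may have large variance, so we control its lower tail. Let $S=\sum_l\xi_l$ and $K_i=i!\,e_i$. Since $\xi_l^2=1$, these satisfy the Krawtchouk recurrence

$$
K_{i+1}=SK_i-i(r-i+1)K_{i-1}.
$$

So $K_j$, as a polynomial in $S$, is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and entries at most $\sqrt{jr}=\kappa r$. It follows that $K_j=\prod_{i\le j/2}(S^2-\lambda_i^2)$ with real $\lambda_i$ and $|\lambda_i|\le2\kappa r$. Using $(r/e)^j\le j!\binom rj\le r^j$, we obtain

$$
G\ge-(6\kappa)^j\ \text{ always},\qquad G\ge\Big(\frac{|S|}{2r}\Big)^j\ \text{ if }|S|\ge4\kappa r. \tag{4}
$$

Define $\widetilde G\le G$, for the analysis only, as follows.

- If $|\Delta|\le24\kappa$, let $\widetilde G=G$. By (3), its conditional mean is $\Delta^j$ and its conditional second moment is at most $(25\kappa)^{2j}$.
- Otherwise let $\widetilde G=\min(G,u)$, where $u=\big(\max\{24\kappa,\min(|\Delta|,\theta)\}/4\big)^j$. By Chebyshev's inequality, $|S|\ge|\Delta|r/2$ with conditional probability at least $3/4$. By (4), $\widetilde G=u$ on that event, and $|\widetilde G|\le u$ always. The conditional mean is thus at least $u/2$. The conditional second moment is at most $u^2\le(6\kappa)^{2j}+hu$.

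In both cases the conditional mean is nonnegative, and it is at least $h/2$ when $\Delta>\theta$. With $\tilde\mu=\mathbb E\widetilde G$, we get

$$
\tilde\mu\ge fh/2,\qquad \mathbb E\widetilde G^2\le(25\kappa)^{2j}+2h\tilde\mu.
$$

Acceptance forces the average of $\widetilde G$ below $\tilde\mu/2$. This has probability at most

$$
\frac{4\,\mathbb E\widetilde G^2}{m\tilde\mu^2}\le\frac{16(25\kappa)^{2j}}{mf^2h^2}+\frac{16}{mf}<\frac13.\qquad\square
$$

**Lemma 2 (Audited cutoff).** *There is an absolute $C_1\ge1$ with the following property. For $\epsilon\in(0,\alpha)$, $j\in J_r$ and $\beta\in(0,\frac1{10}]$, there is a routine that uses at most $r$ scores per draw and at most*

$$
C_1\log(1/\beta)\left[\frac B{\epsilon^2}+rB^2\Big(\frac{C_1j}{r\epsilon^2}\Big)^j\right]
$$

*scores in total, and returns a cutoff $\hat t$. For every admissible pair, $\mathbf P_1(E>\hat t)\le\alpha$ with probability at least $1-\beta$. If also $B^{1/j}\varepsilon_{\rm src}\le\epsilon/768$, then $\hat t\le q(1-\alpha+\epsilon)$ with probability at least $1-\beta$.*

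*Proof.* **Proposal.** Score $\lceil8\epsilon^{-2}\log(4/\beta)\rceil$ draws from $\mathbf M$ once each. Let $t$ be the empirical $(1-\alpha+\epsilon/2)$-quantile of their errors. By DKW, the empirical CDF has uniform error at most $\epsilon/4$ with probability at least $1-\beta/2$. Condition on a sample with this property. Then $\mathbf M(E>t)\le\alpha-\epsilon/4$.

**Audit.** Treat each fresh matched pair as a coin. Its $l$-th flip is $D_l(t)$, with a zero replaced by an independent fair sign. A flip costs two scores, and the bias is $\Delta=\Delta_t$. For each $i\ge0$ with $\theta_i<1$, where

$$
\theta_i=2^i\epsilon/8,\qquad f_i=2^{-3i/2}/(4B),
$$

run the test of Lemma 1 with $(\theta_i,f_i,j)$. Take a majority over $O(\log(1/\beta)+i)$ independent runs, so that each error probability is at most $\beta2^{-i-2}$. Return $t$ if every majority accepts, and return $1$ otherwise.

The two cost terms of Lemma 1 are at most $2^{-i/2}$ and $2^{-i}$ times their values at $i=0$. Summing over $i$ gives the stated budget.

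**Validity.** Suppose $\mathbf P_1(E>t)>\alpha$. By (2), $\mathbb E[v\Delta]>2\theta_0$. Since $\mathbb Ev=1$ and $0\le v\le B$,

$$
\frac{\theta_0}B<\mathbb E(\Delta-\theta_0)_+\le\sum_i\theta_i\,\mathbb P(\Delta>\theta_i).
$$

On the other hand, $\sum_i\theta_if_i<\theta_0/B$. Hence $\mathbb P(\Delta>\theta_i)\ge f_i$ for some $i$, and that majority rejects with probability at least $1-\beta/4$.

**Efficiency.** Suppose $B^{1/j}\varepsilon_{\rm src}\le\epsilon/768$. The CDFs of $E$ under $\mathbf M$ and $\mathbf P_1$ differ by at most $2\varepsilon_{\rm src}\le\epsilon/4$, by (2). Thus $t\le q(1-\alpha+\epsilon)$. Moreover, for every $i$,

$$
|\Delta|\le2\varepsilon_{\rm src}\le\frac{\theta_0B^{-1/j}}{48}\le\frac{\theta_if_i^{1/j}}{24}.
$$

So all majorities accept with probability at least $1-\beta/2$. □

*Proof of Theorem 2(i).* There are finitely many levels. Grouping them by $j(\epsilon)$ and summing geometric series gives

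$$
\sum_\epsilon\sqrt{u(\epsilon)}\le\frac2A+2\sum_{j\ge2}\Big(\frac{\sqrt{C_1}}A\Big)^j\le\frac1{2C_1}
$$

for a large enough absolute $A\ge768$.

Since $b_j^{2j}=B^2(j/r)^jrL/N$, the cost of a level with $u=u(\epsilon)$ is at most

$$
C_1Nu\,\big(1+\log(1/u)\big)\le2C_1N\sqrt u.
$$

The total cost is therefore at most $N$. The failure probabilities $\delta u(\epsilon)$ sum to at most $\delta$, so the smallest returned cutoff is valid.

Write $\rho=\rho(\varepsilon_{\rm src})$ and suppose $2A\rho<\alpha$. Let $j^*$ attain the minimum in $\rho$, and let $\epsilon$ be the power of two in $[A\rho,2A\rho)$. This $\epsilon$ is a level, and $j(\epsilon)\ge j^*$. Hence $B^{1/j(\epsilon)}\varepsilon_{\rm src}\le\rho\le\epsilon/768$. Lemma 2 gives the claim with $C=2A$. □

### A.3 Lower Bounds

Take $\mathcal X=[0,1)$, a single state, the scorer $\frac12$ and a uniform source. Then $v=w$. Put $p_0=\alpha/4$ and $a=\alpha/8$.

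Given a symmetric law $\mu$ on $[-a,a]$, divide $\mathcal X$ into $H$ equal cells with i.i.d. *marks* $y\sim\mu$. On a cell with mark $y$, let $Y$ have density $2(1-p_0-y)$ on $[\frac14,\frac34]$ and $2(p_0+y)$ elsewhere. The *null pair of $\mu$* has this source and $\mathbf P_1=\mathbf P_0$. It satisfies $d(x)=|y(x)-\bar y|$, where $\bar y$ is the average mark.

A *design* adaptively flips coins with head probabilities $p_0+y$, where the $y$ are i.i.d. It uses at most $r$ flips per coin and $N$ in total. Let $\mathcal K(\mu_0,\mu_1)$ be the supremum, over designs, of $\mathrm{KL}(Q_0\|Q_1)$, where $Q_i$ is the law of the transcript when $y\sim\mu_i$.

**Lemma 3 (Reduction to coins).** *Let $\mu_0,\mu_1$ be symmetric laws on $[-a,a]$ with $\mu_1(\{\gamma\})\ge f$, where $\gamma>0$ and $0<f\le1/(4B)$. Suppose a valid procedure is $\epsilon$-efficient on a class that contains the null pair of $\mu_0$ with probability tending to one as $H\to\infty$. If $6\epsilon\le Bf\gamma$, then $\mathcal K(\mu_0,\mu_1)\ge L/5$.*

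*Proof.* **The alternative.** Draw marks from $\mu_1$, and let $F$ be the union of the cells marked $\gamma$. Put $\lambda=Bf/2$ and

$$
w(x)=1-\lambda+\lambda\,\mathbf 1\{x\in F\}/|F|,
$$

with $w=1$ if $F$ is empty. We have $|F|\to\mu_1(\{\gamma\})\ge f$ in probability, and $1-\lambda+B/2<B$. So this pair is admissible with probability tending to one.

**The number of draws.** Consider the reference pair in which $X$ and $Y$ are independent and uniform in both domains. Choose $m$ so that the procedure makes more than $m$ draws on this pair with probability at most $2^{-N}\delta$. Every null pair has the same input laws and score densities at most $2$. On a null pair, the same event therefore has probability at most $\delta$, for every $H$.

**An ideal experiment.** Generate $m$ inputs from each domain in advance. In the ideal experiment all of these inputs are independent and uniform. Source draws and unvisited cells receive independent marks from $\mu_i$. Target draws receive independent marks from $\mu_0$ under the null, and from $(1-\lambda)\mu_1+\lambda\delta_\gamma$ under the alternative.

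The real and ideal joint laws of inputs and marks differ by $o(1)$ in total variation as $H\to\infty$. Indeed, the $2m$ inputs occupy distinct cells with probability tending to one, and on that event the null laws agree. Under the alternative, the real law has density $\prod w(x)$, over the target draws, relative to uniform inputs and i.i.d. marks. The ideal law has the same density with $|F|$ replaced by its limit, and that density is bounded.

In the ideal experiment, a score is determined by the flip $\mathbf 1\{Y\notin[\frac14,\frac34]\}$ and independent noise. The procedure, stopped after $m$ draws, is thus a design that does not depend on $H$.

**The test.** Let $W=\int_0^1|\widehat{\mathcal I}(x)|\,dx$, and define

$$
W_0=\frac{1-\alpha+\epsilon}{2(1-p_0)},\qquad W_1=\frac{1-\alpha}{2(1-p_0-\lambda\gamma)}.
$$

Since $\lambda\gamma\ge3\epsilon$ and $\alpha\le\frac12$, we have $W_0<W_1$. Accept the null if the procedure halts within $m$ draws and $W\le(W_0+W_1)/2$.

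Under the null, $\mathrm{Size}=W$, and $\mathbf P_1(E\le t)=4t(1-p_0-\bar y)$ for $t\le\frac14$. As $\epsilon\le a/24$, it follows that $2q(1-\alpha+\epsilon)\to W_0$ in probability. By efficiency, the ideal test accepts with probability at least $1-2\delta$.

Under the alternative, the score density is at most $2(1-p_0-y(x))$. Hence, on halting,

$$
\mathrm{Cov}\le2\int(1-p_0-y(x))\,w(x)\,|\widehat{\mathcal I}(x)|\,dx=2(1-p_0-\lambda\gamma)W+o_P(1).
$$

For the equality, pass to the ideal experiment and replace $|F|$ by its limit. Given the transcript, the unvisited cells contribute independent terms of size $O(1/H)$, and the visited cells contribute $O(m/H)$. So acceptance implies $\mathrm{Cov}<1-\alpha$, outside an event of vanishing probability. By validity, the ideal test accepts with probability at most $\delta$.

The testing bound now gives $\mathcal K\ge\log(1/(6\delta))\ge L/5$. □

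**Lemma 4 (Information in an adaptive design).** *Suppose $\mu_0$ and $\mu_1$ each put mass at least $\frac12$ at $0$. Let $g_j=\int y^j\,d(\mu_1-\mu_0)$ and $\omega=p_0(1-p_0)$. Then*

$$
\mathcal K(\mu_0,\mu_1)\le4N\left(\sum_{j=1}^r|g_j|\,\omega^{-j/2}\binom{r-1}{j-1}^{1/2}\right)^2.
$$

*Proof.* Give each coin a tape of $r$ flips in advance. The tapes are independent, and the transcript log-likelihood ratio is a sum over coins. Fix one coin, and condition on the other tapes and the design's randomness. The number $\tau\le r$ of flips read from this coin is then a stopping time of its tape.

Let $\mathbb E_*$ refer to a tape of i.i.d. Bernoulli$(p_0)$ flips $\chi_l$. Put $\xi_l=(\chi_l-p_0)/\sqrt\omega$ and $e_j(l)=e_j(\xi_1,\dots,\xi_l)$. The likelihood ratio of the first $l$ flips under $\mu_i$ is

$$
\Lambda^i_l=\int\prod_{b\le l}\Big(1+\frac{y\,\xi_b}{\sqrt\omega}\Big)\,d\mu_i(y)\ge\frac12.
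$$

Moreover, $\Lambda^1_l-\Lambda^0_l=\sum_jg_j\omega^{-j/2}e_j(l)$. Since $\mathrm{KL}\le\chi^2$, this coin contributes at most $2\,\mathbb E_*(\Lambda^1_\tau-\Lambda^0_\tau)^2$ to the divergence.

The martingale $e_j(l)$ has increments $\xi_{l+1}e_{j-1}(l)$, so

$$
\mathbb E_*e_j(l\wedge\tau)^2=\sum_{b<l}\mathbb E_*\big[\mathbf 1\{\tau>b\}\,e_{j-1}(b)^2\big].
$$

For $j=1$ this is at most $\mathbb E_*\tau$. For $j\ge2$ it is at most $\sum_{b=1}^{l-1}\mathbb E_*e_{j-1}(b\wedge\tau)^2$. By induction,

$$
\mathbb E_*e_j(l\wedge\tau)^2\le\binom{l-1}{j-1}\mathbb E_*\tau\qquad(l\ge1).
$$

Apply this with $l=r$ and use Minkowski's inequality. Finally, $\mathbb E_*\tau\le2\,\mathbb E_{\mu_0}\tau$ because $\Lambda^0\ge\frac12$, and the $\tau$ sum to at most $N$ over coins. □

*Proof of Theorem 2(ii).* The upper bound follows from part (i). Suppose a valid procedure is $\epsilon$-efficient on $\mathcal P_\sigma$. Put $\gamma=24\epsilon$ and $f=1/(4B)$. If $\gamma>a$, then $\epsilon>\alpha/192$ and we are done. Otherwise, Lemma 3 gives

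$$
\mathcal K(\mu_0,\mu_1)\ge L/5 \tag{5}
$$

for all symmetric $\mu_0,\mu_1$ on $[-a,a]$ such that $\mu_0$ is supported in $[-\sigma/2,\sigma/2]$ and $\mu_1(\{\gamma\})\ge f$. We apply (5) three times.

**First, $\gamma>\sigma/2$.** Otherwise $\mu_0=\mu_1=\frac12(\delta_\gamma+\delta_{-\gamma})$ contradicts (5).

**Second, $\gamma\ge c_\alpha b_0$.** Take $\mu_0=\delta_0$ and $\mu_1=(1-2f)\delta_0+f(\delta_\gamma+\delta_{-\gamma})$. By convexity, the divergence is at most its average over fixed marks drawn from $\mu_1$. The chain rule then gives

$$
\mathcal K\le N\int\mathrm{KL}\big(\mathrm{Ber}(p_0)\,\|\,\mathrm{Ber}(p_0+y)\big)\,d\mu_1(y)\le C_\alpha N\gamma^2/B.
$$

Together with (5), this proves the claim.

**Third, the moment term.** If $\sigma=0$, put $k=0$. Otherwise let $k$ be the largest even integer in $[0,r]$ with $(4e\gamma/\sigma)^k\le B$. Then

$$
4e\gamma>\sigma B^{1/j}\qquad\text{for every }j\in J_r\text{ with }j>k. \tag{6}
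$$

Let $y_0,\dots,y_k$ be equally spaced from $-\sigma/2$ to $\sigma/2$, with $y_0=0$ if $k=0$. Let $\ell_i$ be their Lagrange polynomials. For $k>0$, since $\gamma>\sigma/2$,

$$
\sum_i|\ell_i(\pm\gamma)|\le\Big(\frac{2\gamma k}\sigma\Big)^k\sum_i\frac1{i!\,(k-i)!}\le\Big(\frac{4e\gamma}\sigma\Big)^k\le B.
$$

For $k=0$ the sum is $1$. Define the signed measure

$$
\nu=\delta_\gamma+\delta_{-\gamma}-\sum_i\big(\ell_i(\gamma)+\ell_i(-\gamma)\big)\delta_{y_i}.
$$

It is symmetric and annihilates polynomials of degree at most $k$. Its positive and negative parts $\nu_\pm$ have equal mass, at most $2B$, and $\nu_-$ is supported on the nodes.

Let $\mu_1$ and $\mu_0$ be $f\nu_+$ and $f\nu_-$, each completed to a probability by an atom at $0$. The added mass is at least $\frac12$, so both (5) and Lemma 4 apply. The moment differences $g_j$ vanish for odd $j$ and for $j\le k$. For even $j>k$,

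$$
|g_j|\le f\big(2\gamma^j+2(2e\gamma)^k(\sigma/2)^{j-k}\big)\le(2e\gamma)^j/B.
$$

Since $\binom{r-1}{j-1}\le(j/r)(er/j)^j$, the $j$-th term in Lemma 4 is at most $2^{-j}B^{-1}r^{-1/2}(C_\alpha r\gamma^2/j)^{j/2}$. By (5), there must be some $j\in J_r$ with $j>k$ and

$$
\frac N{rB^2}\Big(\frac{C_\alpha r\gamma^2}j\Big)^j\ge\frac L5.
$$

This gives $\gamma\ge c_\alpha b_j$, and (6) holds for the same $j$. Combining the three bounds, $\gamma\ge c_\alpha\rho(\sigma)$. When $r=1$ no such $j$ exists, so $\epsilon>\alpha/192$. □

*Proof of Theorem 1, lower bound.* Let $k=\lfloor r/2\rfloor$ and $\zeta=\min\{\frac12,c\sqrt{L/N}\}$, where $c=c_{\alpha,r}$ is chosen below. Let $T'$ equal $T$ with probability $1-\zeta$ and $1$ otherwise. Let $V$ be independent and uniform on $[-a/2,a/2]$. Let $c_0\in(0,1]$ be the smallest eigenvalue of $(\mathbb EV^{i+l})_{0\le i,l\le k}$. Put

$$
\mu_0=\tfrac12\delta_0+\tfrac12\mathrm{Law}(TV),\qquad f=\frac{c_0}{8(k+1)B},\qquad \gamma=\frac a2\wedge\min_{j\in J_r}B^{1/j}\|T'\|_j.
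$$

By the law of large numbers, the null pair of $\mu_0$ lies in $\mathcal P_T$ with probability tending to one.

For a polynomial $g(y)=\sum_{i\le k}\beta_iy^i$, Cauchy–Schwarz and the choice of $\gamma$ give

$$
f\big(g(\gamma)^2+g(-\gamma)^2\big)\le2f(k+1)B\sum_i\beta_i^2\,\mathbb E(T')^{2i}\le\tfrac14\mathbb E\,g(T'V)^2.
$$

Define $\Phi(g)=\frac12\mathbb E\,g(T'V)-f\big(g(\gamma)+g(-\gamma)\big)$. The last display yields

$$
\Phi(g^2)\ge0,\qquad \Phi\big((a^2-y^2)g^2\big)\ge\Big(\frac38-\frac14\Big)a^2\,\mathbb E\,g(T'V)^2\ge0.
$$

By the truncated moment theorem, a nonnegative measure $\nu$ on $[-a,a]$ represents $\Phi$ up to degree $2k$. Since $\Phi$ vanishes on odd polynomials, we may symmetrize $\nu$. Set

$$
\mu_1=\tfrac12\delta_0+\nu+f(\delta_\gamma+\delta_{-\gamma}).
$$

This probability has the same moments up to order $r$ as $\frac12\delta_0+\frac12\mathrm{Law}(T'V)$. These moments differ from those of $\mu_0$ by at most $\zeta$. For small $c$, Lemma 4 gives $\mathcal K\le C_{\alpha,r}N\zeta^2<L/5$.

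By Lemma 3, every valid procedure that is $\epsilon$-efficient on $\mathcal P_T$ has $6\epsilon>Bf\gamma$. The bound follows because $Bf$ depends only on $(\alpha,r)$ and $\mathbb E(T')^j\ge\frac12\mathbb ET^j+\zeta$. □

### A.4 The Corollaries

*Proof of Corollary 1.* Choose nested finite partitions $z_N$ that generate the Borel $\sigma$-field. Use the cutoff of Section 4.1 with $r=2$, state $Z_N=z_N(X)$ and failure probability $\min(\delta,1/N)$. It is valid because

$$
\mathbb E_{\mathbf P_1}v\le B\,\mathbb E_{\mathbf P_1}[1/w(Z_N)]\le B.
$$

At $t=q(1-\alpha+\epsilon)$, the bound $w(Z_N)\le B$ and martingale convergence give

$$
\|\Delta_t\|_2^2\le2B\,\mathbb E_{\mathbf P_0}\big(p_t(X)-\mathbb E_{\mathbf P_0}[p_t(X)\mid Z_N]\big)^2\to0.
$$

Since also $\eta\to0$, Proposition 1 gives $\hat t\le t$ with probability tending to one.

For $r=1$, take $\mu_0=\delta_0$, whose null pair does not depend on $H$. Take $\mu_1=(1-2f)\delta_0+f(\delta_a+\delta_{-a})$ with $f=1/(4B)$. Lemma 4 gives $\mathcal K=0$. By Lemma 3, no valid procedure is $(\alpha/192)$-efficient at that pair, for any $N$. □

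*Proof of Corollary 2.* For $r=1$ we have $\rho=\infty$. For $r\ge2$, the price is nonincreasing in $N$, and $\rho(\sigma)\to\sigma B^{1/(2\lfloor r/2\rfloor)}$ as $N\to\infty$. Both claims follow from Theorem 2(ii). □
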